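# Nearly Tight Bounds on the Number of Hidden Neurons for Every Training Set

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This letter studies how many hidden neurons a single-hidden-layer network with unrestricted real weights needs on a given finite training set $S\subset\mathbb R^n$. No general position or separation is assumed. The answer is governed by the density $\rho$, the largest value of $|S\cap F|/(\dim F+1)$ over affine subspaces $F$. To fit arbitrary real targets, $\Omega(\rho)$ neurons are necessary and $O(\rho+\log n)$ suffice, for a class of activations that includes the sigmoid and the ReLU. These bounds match on every set with at least $n\log n$ patterns. To realize all dichotomies with Heaviside neurons, $\Omega(\rho/\log 2\rho)$ are necessary and $O(\rho+\log n)$ suffice. The main step is a covering theorem of Sylvester–Gallai type. For the quadratic sigmoidal networks of Chiang and Fu, we find the exact generic rank of the Jacobian with respect to the hidden weights on every $S$, and show that $2\lceil\rho\rceil$ neurons always suffice.**

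## I. Introduction

A basic question about feedforward networks is how many hidden neurons a given training set requires. For one hidden layer and $N$ patterns in $\mathbb R^n$, the known general answers are of two kinds.

Answers of the first kind hold for all training sets. Every dichotomy can be realized with $N-1$ Heaviside neurons [11], [13], with about $N/2$ sigmoidal neurons [16], or with about $N/4$ quadratic sigmoidal neurons and a multithreshold output neuron, as shown by Chiang and Fu [6]. These bounds are obtained by projecting the patterns onto a line, so they gain nothing from the input dimension.

Answers of the second kind gain a factor of order $n$ but restrict the data. For patterns in general position, Baum [2] showed that about $N/n$ Heaviside neurons suffice, and Bubeck, Eldan, Lee, and Mikulincer [5] fitted real targets with $4\lceil N/n\rceil$ ReLU neurons. Madden and Thrampoulidis [12] obtained about $2N/n$ for smooth activations and generic data. Binary, quantized, and one-hot patterns usually violate these hypotheses. For a small labelled instance one can find the least width by exact optimization [19], but this gives no general law.

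In this letter, we show that one geometric quantity covers both regimes and everything between them. The *density* $\rho$ of $S$ is the maximum of $|S\cap F|/(\dim F+1)$ over affine subspaces $F$. It equals $N/2$ for collinear patterns and $N/(n+1)$ for $N>n$ patterns in general position. For every training set, we prove the following.

1. Fitting all real targets takes at least $(2\rho-1)/3$ and at most $O(\rho+\log n)$ neurons, for every activation that is admissible in the sense of Section II. Since $\rho\ge N/(n+1)$, the number is $\Theta(\rho)$ whenever $N\ge n\log n$.
2. Realizing all dichotomies takes $\Omega(\rho/\log 2\rho)$ and $O(\rho+\log n)$ Heaviside or quadratic Heaviside neurons. Both orders $\rho/\log\rho$ and $\rho$ occur.
3. The network of [6] fits all targets with $2\lceil\rho\rceil$ hidden neurons and needs at least $(2\rho-2)/5$. For a single dichotomy, it has an upper bound that depends only on the density of the positive class.

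Baum's construction passes a thin slab through $n$ patterns at a time. On degenerate data, that slab may catch many other patterns. The higher-dimensional Sylvester–Gallai theorem of Hansen [10] and of Bonnice and Edelstein [4] supplies one flat, of about half the full dimension, that contains only the patterns spanning it. Removing such flats greedily would give $O(\rho\log(n+1))$ neurons. Our main work is to make the logarithm additive. For this we use the fractional Sylvester–Gallai theorem [1], [7], repeated projection as in [1], and the principal partition of a matroid [9].

Section II gives the definitions and two quoted theorems. Section III proves the results, first for Heaviside networks and then for continuous ones. Section IV lists what remains open.

## II. Networks and the Density of a Training Set

A training set $S$ consists of $N\ge2$ distinct patterns in $\mathbb R^n$. We write patterns in augmented form $x=(1,x_1,\dots,x_n)$, so biases are part of the weight vectors. No pattern is zero, and no two are proportional. Let $r(T)$ be the dimension of the linear span of $T$. Then

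$$\rho=\rho(S)=\max_{\emptyset\ne T\subseteq S}\frac{|T|}{r(T)}. \tag{1}$$

The *quadratic sigmoidal network* of [6] with $k$ hidden neurons computes

$$h_j(x)=\Phi(w_j\cdot x,\theta_j),\qquad \Phi(t,\theta)=\frac1{1+\exp(t^2-\theta)}, \tag{2}$$

$$G(x)=a_0+\sum_{j=1}^k a_jh_j(x)-\Big(u_0+\sum_{j=1}^k u_jh_j(x)\Big)^2. \tag{3}$$

Its output is the sigmoid of $G(x)$, and it accepts $x$ when $G(x)\ge0$.

Let $\mathcal H$ be the Heaviside function. In a *hard network*, the hidden neurons are either all of the form $\mathcal H(w_j\cdot x)$ or all of the form $\mathcal H(\theta_j-(w_j\cdot x)^2)$. Its output is $\mathcal H(G)$, with or without the squared term in (3).

A *conventional network* with activation $\varphi$ computes $G(x)=a_0+\sum_j a_j\varphi(w_j\cdot x)$. We call $\varphi$ *admissible* if it is locally Lipschitz and continuously differentiable outside a finite set, and $\varphi'$ is nonconstant with finite limits at $\pm\infty$. The sigmoid, tanh, arctan, Gaussian, ReLU, softplus, and GELU are admissible.

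An architecture *shatters* $S$ if it realizes every dichotomy of $S$. It *interpolates* on $S$ if $(G(x))_{x\in S}$ takes every value in $\mathbb R^S$.

A subset $E\subseteq A\subseteq S$ is *elementary in $A$* if it is linearly independent and $A\cap\operatorname{span}E=E$. Single patterns are elementary, and so are subsets of elementary sets. A *peeling* of $S$ of length $m$ is a partition $E_1,\dots,E_m$ in which each $E_i$ is elementary in $E_i\cup\dots\cup E_m$. Let $m(S)$ be the least length of a peeling.

We use two published theorems.

*Matroid union* (Edmonds and Nash-Williams; see [8], [14]): The largest subset of $S$ that is a union of $k$ independent sets has size

$$R_k(S)=\min_{T\subseteq S}\big(|S\setminus T|+k\,r(T)\big). \tag{4}$$

In particular, $S$ is a union of $\lceil\rho\rceil$ independent sets.

*Fractional Sylvester–Gallai* (Dvir, Saraf, and Wigderson [7]): Let $V$ be a finite set of distinct points in a real affine space. Call a line *special* if it contains at least three points of $V$. The *degree* of a point is the number of other points on special lines through it. If all degrees are at least $\delta(|V|-1)$, then $V$ has affine dimension $O(1/\delta)$.

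Choosing an affine chart gives the following projective form. There is an absolute constant $K\ge1$ such that, if all degrees in a finite projective set $V$ are at least $\Delta>0$, then

$$r(V)\le K|V|/\Delta. \tag{5}$$

## III. Capability of Single-Hidden-Layer Networks on an Arbitrary Training Set

We begin by building elementary sets one point at a time. Let $F\subseteq S$ and let $U$ be a linear subspace. Call $y\in F$ *$U$-free* if its image modulo $U$ is nonzero and is not a multiple of the image of any other point of $F$. If $I$ is elementary in $F$ and $x$ is $(\operatorname{span}I)$-free, then $I\cup\{x\}$ is elementary in $F$. The first lemma says that most such steps destroy few free points.

*Lemma 1:* Let $|F|=M$ and $\beta\ge1$. Suppose that

$$|T|\le\beta\,r(T)+M/40\qquad\text{for all }T\subseteq F, \tag{6}$$

and that $\dim U\le M/(40\beta)$. Call a $U$-free point $x$ *harmful* if more than $61K\beta$ points are $U$-free but not $(U+\mathbb Rx)$-free. Then at most $M/5$ points are harmful.

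*Proof:* Let $V$ be the set of projective points given by the nonzero images of $F$ modulo $U$. Distinct free points give distinct points of $V$. Suppose that a free point $y\ne x$ ceases to be free when $x$ is added to $U$. Then, for some $z\in F$, the images of $x,y,z$ are three distinct collinear points of $V$. So at most $1+\deg x$ free points are lost. Put $\Delta=2K\beta$. It is enough to show that at most $M/5$ points of $V$ have degree above $30\Delta$.

Repeatedly delete from $V$ a point whose degree in the current set is below $\Delta$, and let $V_0$ be what remains. Choose one representative in $F$ for each point of $V_0$. By (5) and (6),

$$|V_0|\le\beta\big(\dim U+K|V_0|/\Delta\big)+M/40\le |V_0|/2+M/20.$$

Hence $|V_0|\le M/10$.

Consider a special line with $p\ge3$ points, of which $a$ are deleted. It contributes $a(p-1)$ to the original degrees of the deleted points. To their degrees at the moments of deletion, it contributes

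$$\sum_{i=1}^{\min(a,p-2)}(p-i)\ \ge\ \frac{a(p-1)}3.$$

Indeed, for $a\le p-2$ the sum is at least $a(p+1)/2$. Otherwise it equals $(p+1)(p-2)/2\ge p(p-1)/3$. Summing over lines, the original degrees of the deleted points total at most $3\Delta M$. At most $M/10$ of them exceed $30\Delta$. Adding $|V_0|$ gives the claim. □

A short peeling must thin out all the dense parts of the set at the same time. To locate them, fix a nonempty $A\subseteq S$. For integers $s\ge0$, define

$$f_s(T)=|T|-s\,r(T),\qquad e_A(s)=\max_{T\subseteq A}f_s(T).$$

The function $f_s$ is supermodular, so its maximizers are closed under union and intersection. Let $F_s$ be the largest maximizer, and put $r_s=r(F_s)$. These sets belong to the principal partition of $A$ [9].

*Lemma 2:*

1. We have $A=F_0=F_1\supseteq F_2\supseteq\cdots$. Moreover, $F_s=A\cap\operatorname{span}F_s$ and $|F_s|\ge sr_s$, and $F_s=\emptyset$ for $s>\rho(A)$.
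2. We have $e_A(s)\le\sum_{t\ge s}r_t$.
3. Let $s\ge1$ and $J\subseteq A$. Let $Y$ be the smallest maximizer of $f_{s-1}$ among subsets of $A\setminus J$. Then $|F_s\setminus Y|\le s|J|$. Deleting any point of $Y$ from $A\setminus J$ lowers $e_{A\setminus J}(s-1)$ by at least one.

*Proof:* The functions $f_0$ and $f_1$ are nondecreasing, so $F_0=F_1=A$. With $Z=F_s\cap F_{s+1}$,

$$f_s(F_s\cup F_{s+1})-f_s(F_s)\ge f_s(F_{s+1})-f_s(Z)\ge f_{s+1}(F_{s+1})-f_{s+1}(Z)\ge0.$$

Hence $F_{s+1}\subseteq F_s$. Adding a point of the span increases $f_s$, and $f_s(F_s)\ge f_s(\emptyset)=0$. This gives the rest of part 1.

Part 2 follows by summing $e_A(t+1)\ge f_{t+1}(F_t)=e_A(t)-r_t$ over $t\ge s$.

For part 3, put $a=|F_s\setminus Y|$ and $d=r_s-r(F_s\cap Y)$. Since $F_s$ maximizes $f_s$, we have $a\ge sd$. Also $f_{s-1}(Y)\ge e_A(s-1)-|J|$. Therefore

$$|J|\ge f_{s-1}(F_s\cup Y)-f_{s-1}(Y)\ge f_{s-1}(F_s)-f_{s-1}(F_s\cap Y)=a-(s-1)d\ge a/s.$$

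The last assertion holds because every maximizer contains $Y$ and all values are integers. □

We measure progress by the potential

$$\Psi(A)=\sum_{s\ge0}2^se_A(s),\qquad \Psi(\emptyset)=0. \tag{7}$$

No term of (7) increases when points are deleted.

*Lemma 3:* There is an absolute constant $c>0$ such that every nonempty $A\subseteq S$ has an elementary subset $I$ with $\Psi(A\setminus I)\le(1-c)\Psi(A)$.

*Proof:* Fix a positive integer $q$ so large that

$$(2/3)^q\le\eta:=\frac1{1220Kq}.$$

Put $\Lambda=\sum_{s\ge1}2^sr_s$. Lemma 2 gives $\Psi(A)\le2r_0+2\Lambda\le3\Lambda$. We will lower $\Psi$ by at least $\eta\Lambda/(64q)$.

*Step 1: Choosing levels.* Call $s\ge1$ *dominant* if $r_s>0$ and

$$r_t\le(2/3)^{t-s}r_s\qquad\text{for all }t\ge s. \tag{8}$$

Given $s\ge1$ with $r_s>0$, choose $t\ge s$ maximizing $(3/2)^tr_t$. Then $t$ is dominant and $2^sr_s\le(3/4)^{t-s}2^tr_t$. Summing the geometric series, the dominant levels contribute at least $\Lambda/4$ to $\Lambda$.

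Suppose first that the dominant levels with $r_s<1/\eta$ contribute at least $\Lambda/8$. Let $s^*$ be the largest level with $r_{s^*}>0$. Then $\Lambda/8\le2^{s^*+1}/\eta$. Since $e_A(s^*-1)\ge r_{s^*}>0$, the smallest maximizer of $f_{s^*-1}$ is nonempty. Deleting one of its points lowers $\Psi$ by at least $2^{s^*-1}\ge\eta\Lambda/32$, and we are done.

Otherwise, by taking the best residue class modulo $q$, we find dominant levels $s_1>\dots>s_L$ with

$$s_{j-1}-s_j\ge q,\qquad r_{s_j}\ge1/\eta,\qquad \sum_j2^{s_j}r_{s_j}\ge\frac{\Lambda}{8q}. \tag{9}$$

Let $W_0=\{0\}$ and $W_j=\operatorname{span}F_{s_j}$. These subspaces increase with $j$.

When $j$ is understood, write $s=s_j$, $F=F_s$, $M=|F|$, and $\beta=s+q$. From (8), $M\ge sr_s$, and $\beta\le2qs$, we get

$$\dim W_{j-1}\le\eta r_s,\qquad \beta\eta r_s\le\frac{M}{610K}. \tag{10}$$

Also, Lemma 2 and (8) give $e_A(\beta)\le3(2/3)^qr_s\le M/40$. Thus $F$ satisfies (6).

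*Step 2: A random construction.* Start with $I=\emptyset$ and go through phases $j=1,\dots,L$. At all times, put $U=\operatorname{span}I$. In phase $j$, freeness refers to $F=F_{s_j}$.

If more than $M/10$ points of $F$ are not $U$-free at the start of the phase, skip it. Otherwise, add $\lfloor\eta r_s\rfloor$ points to $I$, one at a time. Let $J$ be the set of points already added in the current phase, and let $Y$ be as in Lemma 2(3). The next point is drawn uniformly from the points of $F$ that

- are $U$-free,
- are not harmful,
- lie outside $W_{j-1}+U$, and
- belong to $Y$.

At least $M/2$ points always qualify, as we now check. By (10), the first condition excludes at most $M/10+61K\beta\eta r_s\le M/5$ points. Again by (10),

$$\dim(W_{j-1}+U)\le2\eta r_s\le M/(40\beta).$$

So the second condition excludes at most $M/5$ points by Lemma 1, and the third at most $M/20$ by (6). The fourth excludes at most $s|J|\le\eta M\le M/20$ points by Lemma 2.

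Only free points are added, and $F=A\cap W_j$. Hence $I$ stays elementary in $A$ throughout.

*Step 3: A fixed vector rarely enters the span.* Let $I_j$ be the set built after phase $j$. We claim that, for every fixed nonzero vector $v$,

$$\Pr[v\in\operatorname{span}I_j]\le2\eta/s_j. \tag{11}$$

We may assume that $v\in W_i\setminus W_{i-1}$ for some $i\le j$. The third condition makes the points of each phase $l$ independent modulo $W_{l-1}$. Consequently,

$$W_i\cap\operatorname{span}I_j=\operatorname{span}I_i,$$

so $v$ can enter the span only during phase $i$.

At a step of that phase, $v$ enters only if the chosen point is proportional to $v$ modulo $U$. At most one free point has this property, so the probability is at most $2/|F_{s_i}|$. There are at most $\eta r_{s_i}$ steps. The total probability is therefore at most $2\eta/s_i\le2\eta/s_j$.

*Step 4: Each phase is run with probability at least $1/2$.* The first phase is always run, so let $j\ge2$. Divide $F\setminus W_{j-1}$ into classes of points that are proportional modulo $W_{j-1}$. These classes are not random.

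Let $T$ consist of $F\cap W_{j-1}$ together with all classes of size above $2\beta$. Then $r(T)\le\dim W_{j-1}+|T|/(2\beta)$. By (6) and (10),

$$|T|\le M/305+M/20.$$

Suppose that $y\in F\setminus T$ is not free at the start of the phase. At that time $U\subseteq W_{j-1}$, so $y-az\in U$ for some other point $z$ of its class. The scalar $a$ is determined by the requirement $y-az\in W_{j-1}$, and $y-az\ne0$. There are at most $2\beta$ choices of $z$. By (11), the expected number of such points $y$ is at most

$$M\cdot2\beta\cdot2\eta/s\le8q\eta M\le M/150.$$

With probability at least $1/2$, there are at most $M/75$ of them. Since $1/305+1/20+1/75<1/10$, the phase is then run.

*Step 5: The decrease.* If phase $j$ is run, the fourth condition and Lemma 2(3) show that deleting its points lowers $e_A(s-1)$ by at least $\lfloor\eta r_s\rfloor\ge\eta r_s/2$. Distinct phases concern distinct terms of (7). By (9),

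$$\mathbb E\big[\Psi(A)-\Psi(A\setminus I)\big]\ge\sum_j\frac12\,2^{s_j-1}\,\frac{\eta r_{s_j}}2\ge\frac{\eta\Lambda}{64q}.$$

Some outcome attains this bound, which proves the lemma with $c=\eta/(192q)$. □

We can now prove the covering theorem.

*Theorem 1:* There is an absolute constant $C$ such that every training set $S\subset\mathbb R^n$ satisfies

$$\rho\le m(S)\le\min\big\{C(\rho+\log n),\ 2\lceil\rho\rceil^2\big\}. \tag{12}$$

*Proof:* An independent set contains at most $r(T)$ points of $T$, which gives the lower bound.

For the first upper bound, apply Lemma 3 repeatedly. Initially, $\Psi(S)\le3\Lambda\le6(n+1)2^\rho$. As long as the remaining set $A$ is nonempty, $\Psi(A)\ge e_A(0)\ge1$. So the process ends after $O(\rho+\log n)$ rounds.

For the second upper bound, put $p=\lceil\rho\rceil$ and partition $S$ into $p$ independent sets. Let $B$ be one of them. Each $z\in(S\cap\operatorname{span}B)\setminus B$ has a unique expansion in $B$, whose support has at least two elements. By (1), at most $(p-1)|B'|$ of these points have their support inside a given $B'\subseteq B$. By Hall's theorem, each $z$ can be assigned to an element of its support so that no element receives more than $p-1$ points.

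For each $z$, draw an edge from its assigned element to another element of its support. The resulting graph on $B$ has outdegree at most $p-1$, so it has a proper coloring with $2p-1$ colors. No color class contains a whole support. Every color class is therefore elementary in $S$, and there are at most $p(2p-1)$ classes in all. □

The first upper bound depends on real geometry and fails for general matroids. In the affine space over the field with three elements, no set of two or more points is elementary. That space has $m=3^n$ but $\rho=3^n/(n+1)$.

Fix a peeling $E_1,\dots,E_m$. Since $\operatorname{span}E_i$ misses the later parts, there is a vector $\ell_i$ with

$$\ell_i\cdot x=0\ \text{ on }E_i,\qquad \ell_i\cdot x\ne0\ \text{ on }E_{i+1}\cup\dots\cup E_m. \tag{13}$$

This is all that a slab construction like Baum's [2] requires.

*Theorem 2:* For each type of hard network, the least number $k\ge1$ of hidden neurons that shatters $S$ satisfies

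$$\frac{c'\rho}{\log2\rho}\le k\le2m(S)=O(\rho+\log n),$$

where $c'>0$ is an absolute constant.

*Proof:* Let the labels be $y(x)=\pm1$, and take a shortest peeling. Since $E_i$ is independent, there is a vector $v_i$ with $v_i\cdot x=y(x)$ on $E_i$. For large $\lambda$, the function

$$g_i(x)=\mathcal H\big((\lambda\ell_i+v_i)\cdot x\big)-\mathcal H\big((\lambda\ell_i-v_i)\cdot x\big)$$

equals $y$ on $E_i$ and vanishes on all later parts. Also $|g_i|\le1$ everywhere. Hence $\sum_i2^{-i}g_i$ has the sign of $y$ on $S$.

For quadratic Heaviside neurons, split each $E_i$ by label. This gives a peeling with at most $2m(S)$ parts, each of one label. Give its $i$th part the neuron $\mathcal H(\epsilon-(\ell_i\cdot x)^2)$, with small $\epsilon>0$, and the output weight $\pm2^{-i}$.

The lower bound is a count in the manner of [3]. Take $T\subseteq S$ with $r(T)=r$ and $|T|=M=\rho r$. By Sauer's lemma, halfspaces induce at most $(e\rho)^r$ dichotomies of $T$. A hidden neuron of either type therefore induces at most $(e\rho)^{2r}$.

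Once the hidden outputs are fixed, the network output is determined by the signs of $M$ polynomials of degree at most two in $2k+2$ variables. Warren's bound [18] allows at most $(C_1M)^{2k+2}$ sign patterns, for an absolute constant $C_1$. Thus

$$\rho r\le2kr\log_2(e\rho)+(2k+2)\log_2(C_1\rho r)=O(kr\log2\rho).\qquad\square$$

Neither side can be improved as a function of $\rho$. Collinear patterns with alternating labels need at least $(N-1)/2=\rho-1/2$ hard neurons. On the other hand, for suitable $n$, Sakurai [15] constructed sets of $\Omega(nk\log k)$ patterns that are shattered by $k$ Heaviside neurons. For these sets, $k=O(\rho/\log\rho)$.

We turn to continuous activations. The following lemma is the doubling device of [12].

*Lemma 4:* Let $H(w_1,\dots,w_k)=\big(\sum_j\varphi_j(w_j\cdot x)\big)_{x\in S}$. Suppose that $H$ is continuously differentiable near $w^0$ and that its Jacobian there has rank $N$. Then two copies of each of these $k$ neurons, with a linear output, interpolate on $S$.

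*Proof:* By the inverse function theorem, the values $H(w)-H(w^0)$ cover a neighborhood of zero. Scaling the output weights then covers $\mathbb R^S$. □

*Theorem 3:* Let $\varphi$ be admissible. The least number $k$ of hidden neurons with which a conventional network interpolates on $S$ satisfies

$$\frac{2\rho-1}3\le k\le4m(S)=O(\rho+\log n).$$

In particular, $k=\Theta(\rho)$ whenever $N\ge n\log n$, with constants independent of $\varphi$, $n$, and $S$.

*Proof:* Take a shortest peeling, and put $Z_i=\{x\in S:\ell_i\cdot x=0\}$. Let $\gamma_\pm$ be the limits of $\varphi'$ at $\pm\infty$. We attach two neurons to each part.

- If $\gamma_+\ne\gamma_-$, their net inputs are $\lambda(\ell_i\cdot x\pm\epsilon)$, where $\epsilon>0$ is below every nonzero value of $|\ell_i\cdot x|$ on $S$.
- If $\gamma_+=\gamma_-$, their net inputs are $b+\lambda\,\ell_i\cdot x$ and the constant $\lambda$, where $b$ lies outside the exceptional set and $\varphi'(b)\ne\gamma_+$.

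For large $\lambda$, all net inputs avoid the exceptional set. As $\lambda\to\infty$, the difference between the two values of $\varphi'$ tends to a nonzero multiple of $\mathbf 1_{Z_i}(x)$. So, for every $v$, the vector $(\mathbf 1_{Z_i}(x)\,v\cdot x)_{x\in S}$ is a limit of combinations of columns of the Jacobian of $H$.

By (13) and independence, these vectors take arbitrary values on $E_i$ and vanish on all later parts. Together they span $\mathbb R^S$, by triangularity. The Jacobian thus has rank $N$ for large $\lambda$, and Lemma 4 gives the upper bound.

For the lower bound, choose $T$ attaining (1) with $r=r(T)\ge2$. If $\rho=1$, any pair will do. On $T$, a weight vector acts only through its restriction to $\operatorname{span}T$. The outputs on $T$ are therefore a locally Lipschitz function of $k(r+1)+1$ parameters. Its image has measure zero unless $k(r+1)+1\ge\rho r$. Hence

$$k\ge\frac{\rho r-1}{r+1}\ge\frac{2\rho-1}3.\qquad\square$$

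Quadratic sigmoidal neurons need no peeling. Their complex poles can isolate any independent set, however many other patterns lie in its span.

*Lemma 5:* Let $I\subseteq S$ be independent. There are complex $w$ and $\theta$ such that, for $x\in S$,

$$1+\exp\big((w\cdot x)^2-\theta\big)=0\iff x\in I,$$

and $w\cdot x\ne0$ for all $x\in I$.

*Proof:* Write $I=\{x^1,\dots,x^p\}$. For $\operatorname{Re}\theta>0$, put $t_j(\theta)=\sqrt{\theta+(2j-1)\pi i}$, using the principal branch. The conditions $w\cdot x^j=t_j(\theta)$ give the required behavior on $I$.

Let $y=\sum_j\lambda_jx^j$ be a point of $S\setminus I$ in the span of $I$. At least two coefficients, say $\lambda_a$ and $\lambda_b$, are nonzero. We claim that

$$\psi_y(\theta)=\Big(\sum_j\lambda_jt_j(\theta)\Big)^2-\theta$$

is not constant. The $t_j$ have distinct branch points, so analytic continuation can reverse the sign of any one of them alone. If $\psi_y$ were constant, reversing $t_a$ would give $\sum_{j\ne a}\lambda_jt_j\equiv0$. Reversing $t_b$ would then give $\lambda_b=0$, a contradiction.

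Thus only countably many $\theta$ make some $\psi_y(\theta)$ an odd multiple of $\pi i$. Fix any other $\theta$. For $y\in S\setminus\operatorname{span}I$, the function $w\cdot y$ is nonconstant on the affine space $\{w:w\cdot x^j=t_j(\theta)\text{ for all }j\}$. It has only countably many values to avoid, so almost every $w$ in that space works. □

*Theorem 4:* The quadratic sigmoidal network (2), (3) has the following properties on every training set $S$.

1. For almost all real parameters, the Jacobian of $(G(x))_{x\in S}$ with respect to $w_1,\dots,w_k$ has rank exactly $R_k(S)$. This rank is $N$ if and only if $k\ge\rho$.
2. The least number $k$ of hidden neurons that interpolates on $S$ satisfies
$$\frac{2\rho-2}5\le k\le2\lceil\rho\rceil.$$
3. A dichotomy with positive class $P\ne\emptyset$ can be realized with $2\lceil\rho(P)\rceil+2$ hidden neurons, however many negative patterns there are.

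*Proof:* In the block of columns belonging to $w_j$, the row of a pattern $x$ is a multiple of $x$. So the rows of a subset $T$ have rank at most $k\,r(T)$, and the Jacobian has rank at most $R_k(S)$.

For the reverse inequality, set all $a_j=1$ and all $u_j=0$. The column space of block $j$ then consists of the vectors

$$\big(\Phi_t(w_j\cdot x,\theta_j)\,v\cdot x\big)_{x\in S},\qquad \Phi_t(t,\theta)=\frac{-2t\,e^{t^2-\theta}}{(1+e^{t^2-\theta})^2}. \tag{14}$$

By (4), there are disjoint independent sets $I_1,\dots,I_k$ of total size $R_k(S)$. Choose complex $(w_j,\theta_j)$ for $I_j$ by Lemma 5, and replace $\theta_j$ by $\theta_j+\epsilon$. As $\epsilon\to0$, the factor $\Phi_t$ tends to infinity on $I_j$ and stays bounded on $S\setminus I_j$.

For $z\in I_j$, choose $v$ with $v\cdot z=1$ and $v\cdot x=0$ on the rest of $I_j$. After division by its $z$-coordinate, the vector (14) tends to the unit vector at $z$. Hence some minor of order $R_k(S)$ is nonzero for small $\epsilon\ne0$.

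After its denominators are cleared, this minor is a nonzero entire function of the hidden parameters. It is therefore nonzero for almost all real hidden parameters. The same minor is real analytic in all the parameters jointly, which proves part 1.

The upper bound in part 2 follows from the case $a_j=1$, $u_j=0$ and Lemma 4. For the lower bound, take $T$ as in Theorem 3. The outputs on $T$ depend smoothly on $k(r+3)+2$ parameters, so

$$k\ge\frac{\rho r-2}{r+3}\ge\frac{2\rho-2}5. \tag{15}$$

For part 3, put $p=\lceil\rho(P)\rceil+1$. For each negative pattern $y$, the set $P\cup\{y\}$ is a union of $p$ independent sets. By the rank computation above, there are real hidden parameters $(w_j^0,\theta_j)$ such that

$$B_w(x)=\sum_{j=1}^p\big[\Phi(w_j\cdot x,\theta_j)-\Phi(w_j^0\cdot x,\theta_j)\big]$$

has, at $w=w^0$, a Jacobian of full row rank on every one of the sets $P\cup\{y\}$.

Near $w^0$, the equations $B_w|_P=0$ define a smooth manifold. On this manifold, each function $w\mapsto B_w(y)$ has a nonzero differential at $w^0$. Move slightly along the manifold in a direction annihilated by none of these finitely many differentials. Then $B_w$ vanishes on $P$ and at no negative pattern. For small $\epsilon>0$, the function $G=\epsilon-B_w^2$ has the form (3) and realizes the dichotomy. □

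Let us compare these bounds with the earlier ones. The bound of about $N/4$ neurons in [6] remains better on nearly collinear sets. Theorem 4 improves on it once $\rho$ falls below about $N/8$.

When $\rho=N/(n+1)$, the network of Theorem 4 has $O(N+n)$ free parameters, whereas that of [6] has about $(n+4)N/4$. This case includes many highly degenerate sets. For example, a subset of $\{0,1\}^n$ of rank $r$ has at most $2^{r-1}$ points, so the Boolean cube has density $2^n/(n+1)$. By (15), when both $\rho$ and the dimension of a densest flat are large, the bound $2\lceil\rho\rceil$ is optimal for interpolation within a factor close to two. This is the precision that [12] obtains for generic data.

## IV. Concluding Remarks and Future Works

The density of a training set determines the width needed to fit real targets up to a constant factor. This holds for every admissible activation when $N\ge n\log n$, and for quadratic sigmoidal networks without that restriction. For dichotomies by hard networks, the density determines the width up to an unavoidable factor $\log\rho$ and an additive $\log n$. For rational patterns, $\lceil\rho\rceil$ can be computed in polynomial time by matroid partitioning [8]. We have not optimized the constant in Theorem 1, and we make no claim about the size of the weights. Two questions remain.

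1. Does every training set have a peeling of length $O(\rho)$? This would remove the additive logarithm from Theorems 2 and 3.
2. How far below $\rho$ can the width of a sigmoidal or quadratic sigmoidal network fall when only dichotomies are required? By Sontag's theorem [17], some sets in general position need $\Omega(\rho)$ neurons. Our lower bounds for these networks on an arbitrary given set concern real targets only.

## References

[1] B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff, "Fractional Sylvester–Gallai theorems," *Proc. Nat. Acad. Sci. USA*, vol. 110, pp. 19213–19219, 2013.

[2] E. B. Baum, "On the capabilities of multilayer perceptrons," *J. Complexity*, vol. 4, pp. 193–215, 1988.

[3] E. B. Baum and D. Haussler, "What size net gives valid generalization?" *Neural Computation*, vol. 1, pp. 151–160, 1989.

[4] W. Bonnice and M. Edelstein, "Flats associated with finite sets in $P^d$," *Nieuw Arch. Wisk.*, vol. 15, pp. 11–14, 1967.

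[5] S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer, "Network size and size of the weights in memorization with two-layers neural networks," in *Advances in Neural Information Processing Systems*, vol. 33, 2020.

[6] C.-C. Chiang and H.-C. Fu, "Using multithreshold quadratic sigmoidal neurons to improve classification capability of multilayer perceptrons," *IEEE Trans. Neural Networks*, vol. 5, no. 3, 1994.

[7] Z. Dvir, S. Saraf, and A. Wigderson, "Improved rank bounds for design matrices and a new proof of Kelly's theorem," *Forum Math. Sigma*, vol. 2, e4, 2014.

[8] J. Edmonds, "Minimum partition of a matroid into independent subsets," *J. Res. Nat. Bur. Standards*, vol. 69B, pp. 67–72, 1965.

[9] S. Fujishige, "Theory of principal partitions revisited," in *Research Trends in Combinatorial Optimization*. Berlin: Springer, 2009.

[10] S. Hansen, "A generalization of a theorem of Sylvester on the lines determined by a finite point set," *Math. Scand.*, vol. 16, pp. 175–180, 1965.

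[11] S. C. Huang and Y. F. Huang, "Bounds on the number of hidden neurons in multilayer perceptrons," *IEEE Trans. Neural Networks*, vol. 2, no. 1, pp. 47–55, 1991.

[12] L. Madden and C. Thrampoulidis, "Memory capacity of two layer neural networks with smooth activations," *SIAM J. Math. Data Sci.*, vol. 6, 2024.

[13] N. J. Nilsson, *Learning Machines*. New York: McGraw-Hill, 1965.

[14] J. Oxley, *Matroid Theory*, 2nd ed. Oxford: Oxford Univ. Press, 2011.

[15] A. Sakurai, "Tighter bounds of the VC-dimension of three-layer networks," in *Proc. World Congress on Neural Networks*, 1993.

[16] E. D. Sontag, "Feedforward nets for interpolation and classification," *J. Comput. Syst. Sci.*, vol. 45, pp. 20–48, 1992.

[17] E. D. Sontag, "Shattering all sets of $k$ points in 'general position' requires $(k-1)/2$ parameters," *Neural Computation*, vol. 9, pp. 337–348, 1997.

[18] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, pp. 167–178, 1968.

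[19] "What is the sparsest neural network that fits the data?" preprint, arXiv:2612.50276.
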